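# Sums of Squares in the Positive Semi-Definite Space Tensor Cone: Volume and Error Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract** We compare the cone of positive semi-definite symmetric tensors with its subcone of sums of squares, when the dimension $N\ge 3$ is fixed and the even order $m$ grows. Space tensors are the case $N=3$. We prove that sums of squares occupy a fraction $\exp(-\Theta(m^{N-1}))$ of the volume of the standard section of the cone. We then consider least squares fitting on the unit sphere, with Gaussian noise and a bounded signal-to-noise ratio. With overwhelming probability, replacing the cone by sums of squares moves the solution by a fixed fraction of the norm of the data. Both results remain true when a multiplier $|x|^{2r}$ with $r\le m/200$ is allowed. Finally, we show that the worst-case relative error of the sum of squares bound (without multiplier) for the smallest Z-eigenvalue lies between constant multiples of $m^{(N-2)/4}/\sqrt{\log m}$ and $m^{(N-2)/4}$.

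**Keywords** Space tensor · Positive semi-definiteness · Sum of squares · Volume · Least squares · Z-eigenvalue

## 1 Introduction

Let $N\ge3$ and $m=2d$. We identify a symmetric tensor $\mathcal A$ of order $m$ and dimension $N$ with the form $p(x)=\mathcal Ax^m$, and with the restriction of this form to the unit sphere $\Omega\subset\mathbb R^N$. These forms make up a space $V_m$ of dimension $n=\binom{m+N-1}{N-1}$. Let

$$\mathcal S=\{p\in V_m: p\ge0\},\qquad \Sigma_r=\{p\in V_m: |x|^{2r}p \text{ is a sum of squares of forms}\},$$

and let $\Sigma=\Sigma_0$. These are closed convex cones, and $\Sigma\subset\Sigma_r\subset\mathcal S$. For $N=3$, $\mathcal S$ is the positive semi-definite space tensor cone.

In diffusion magnetic resonance imaging, a noisy estimate $\bar p$ of a space tensor has to be replaced by a positive semi-definite one. The PSDT model of Qi, Yu and Wu [14] does this by constrained least squares. For uniformly distributed directions, it reads

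$$\min\{\|p-\bar p\|^2: p\in\mathcal S\},\tag{1}$$

where $\|\cdot\|$ is the $L^2$ norm for the uniform probability measure $\sigma$ on $\Omega$. For space tensors, Hilbert's theorem [10] gives $\mathcal S=\Sigma$ only when $m\le4$. For $m\ge6$, $\mathcal S$ has no semi-definite representation at all [18]. Qi, Xu, Yuan and Zhang [13] developed algorithms which work on $\mathcal S$ itself for every even order, and ran them up to $m=40$. The alternative is to work with sums of squares, as in [2]. It is therefore natural to ask how much is lost at high order when $\mathcal S$ is replaced by $\Sigma$.

Earlier quantitative results concern other regimes. Blekherman [3] proved that $\Sigma$ has a vanishing share of the volume of $\mathcal S$ when $m\ge4$ is fixed and $N\to\infty$. Nie [12] bounded the error of the sum of squares relaxation in that regime. The results in [4, 9, 15] fix the polynomial, or its degree, and let the degree of the certificate grow. For fixed $N$ and growing $m$, we know of no earlier result which decides whether the volume share tends to zero, or whether the relative error stays bounded.

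In this paper, we answer both questions for each fixed $N\ge3$ and all large $m$.

* On the section $\int p\,d\sigma=1$, the volume share of $\Sigma_r$ in $\mathcal S$ lies between $e^{-Cn}$ and $e^{-cn}$ for $0\le r\le m/200$ (Theorem 1).
* For the same $r$, Gaussian noise and a bounded signal-to-noise ratio, the solutions of (1) over $\mathcal S$ and over $\Sigma_r$ differ by at least $c\|\bar p\|$, with probability at least $1-e^{-cn}$ (Theorem 2).
* The worst-case relative error of the bound given by $\Sigma$ for the smallest Z-eigenvalue has order $m^{(N-2)/4}$, up to a factor $\sqrt{\log m}$ (Theorem 3). For space tensors, the exact exponent is thus $1/4$.

Some of our tools come from elsewhere. The link between sums of squares and Fourier analysis goes back to work on positive definite functions; see [17]. Averaging against a squared kernel is the method of [9, 15]. The use of separated extreme frequencies in Sect. 4.2 follows the disproof of Nehari's theorem for the Paley–Wiener space of a disc [5]. Treating the edge of the spectrum by Hardy space methods, separately from its interior, is an idea of Rochberg [16] in one variable.

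Throughout, $d$ is sufficiently large in terms of $N$. Positive constants $c,C$, and those implied by $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $N$ unless we say otherwise. We write $\langle f,g\rangle=\int f\bar g\,d\sigma$ and $\alpha=(N-2)/2$. Note that $n\asymp d^{N-1}$.

## 2 Structure of the Two Cones at High Order

### 2.1 Polynomials on the Sphere

We use the following standard facts; see [7]. The space $H_\ell$ of spherical harmonics of degree $\ell$ has dimension $h_\ell\asymp(\ell+1)^{2\alpha}$, and $-\Delta$ acts on it by $\ell(\ell+2\alpha)$. The complexified spaces $H_\ell$ are inequivalent irreducible representations of $SO(N)$. Denote the orthogonal projection onto $H_\ell$ by $\Pi_\ell$. On $\Omega$, the forms of degree $s$ are $V_s=H_s\oplus H_{s-2}\oplus\cdots$. Multiplication by a polynomial of degree $s$ changes harmonic degrees by at most $s$. By Bernstein's inequality, a polynomial $f$ of degree $s$ is $s\|f\|_\infty$-Lipschitz for the geodesic distance.

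Let $\delta(x,y)=\sqrt{1-(x\cdot y)^2}$. This is a metric on $\Omega/\{\pm1\}$. For an integer $k\ge1$, define

$$b_{k,y}(x)=\left(\frac{\sin(2k+1)\theta}{(2k+1)\sin\theta}\right)^{N},\qquad \cos\theta=x\cdot y .$$

This is an even polynomial of degree $2Nk$ in $x\cdot y$. It is at least $2^{-N}$ for $\theta\le1/(2k+1)$. Hence

$$|b_{k,y}(x)|\lesssim(1+k\delta(x,y))^{-N},\qquad \int b_{k,y}^2\,d\sigma\asymp\int b_{k,y}^4\,d\sigma\asymp k^{1-N}.\tag{2}$$

### 2.2 A Localized Tensor Which Is Not a Sum of Squares

An equilateral triangle with side slightly less than $2$ does not fit in a disc of radius $1$. We apply this observation to frequencies.

Let $v_1,v_2,v_3$ be unit vectors in the plane of the first two coordinates, with $v_1+v_2+v_3=0$. Let $\theta_i(x)$ be the polar angle of the point $(x_N,\,v_i\cdot x)$, and let

$$W_\ell=2\sum_{i=1}^3\cos\ell\theta_i .$$

**Lemma 1** *If $g$ is a real polynomial of degree at most $s$, and $\ell>s$ is an integer, then*

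$$\int g^2W_\ell\,d\sigma\le\frac32\,\frac{s(s+N-2)}{(\ell-s)^2}\,\|g\|^2 .$$

*Proof* Let $D_i=x_N(v_i\cdot\nabla)-(v_i\cdot x)\partial_N$, the generator of the rotations which shift $\theta_i$. For fixed $i$, write $g=\sum_{|j|\le s}g_j$, where $g_j$ has frequency $j$ under these rotations. Then $\|g_{-j}\|=\|g_j\|$, and

$$2\Big|\int g^2\cos\ell\theta_i\,d\sigma\Big|\le2\sum_{j=\ell-s}^{s}\|g_j\|\,\|g_{\ell-j}\|\le\sum_{|j|\ge\ell-s}\|g_j\|^2\le\frac{\|D_ig\|^2}{(\ell-s)^2}.$$

Let $D_{ab}=x_b\partial_a-x_a\partial_b$. The matrix $\sum_iv_iv_i^\top$ is $3/2$ times the projection onto the first two coordinates. Thus

$$\sum_i\|D_ig\|^2=\tfrac32\big(\|D_{1N}g\|^2+\|D_{2N}g\|^2\big).$$

Since $\sum_{a<b}\|D_{ab}g\|^2=\langle-\Delta g,g\rangle\le s(s+N-2)\|g\|^2$, the conclusion follows. □

**Proposition 1** *Let $0\le r\le m/200$. For each $y\in\Omega$, there are $q_y\in\mathcal S$ and a real measurable function $\psi_y$ such that*

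$$\langle\psi_y,p\rangle\ge0\quad\forall p\in\Sigma_r,\qquad\langle\psi_y,q_y\rangle=-1,$$

$$|\psi_y(x)|+q_y(x)\lesssim\sqrt n\,(1+d\,\delta(x,y))^{-N}.$$

*Proof* We may assume that $y$ is the last coordinate vector. Let $\eta\in(0,1/100]$ be a constant to be chosen. Let $k=\lfloor\eta d/(2N)\rfloor$ and $b=b_{k,y}$, so that $\deg b\le d/100$. Let $\ell$ be the largest multiple of $4$ not exceeding $1.98d$. With the Chebyshev polynomial $T_\ell$, define

$$F=3+2\sum_{i=1}^3T_\ell(v_i\cdot x)+3\ell(1-x_N^2),\qquad q=b^2F,\qquad\psi=b^2\Big(\frac74-W_\ell\Big).$$

The polynomial $q$ is even and has degree at most $2d$, so $q\in V_m$. For $|t|\le1$, we have $T_\ell(t)=\cos(\ell\arcsin t)$, and hence $|T_\ell(t)-\cos\ell t|\le\ell t^2$. Also, $\sum_i(v_i\cdot x)^2\le\frac32(1-x_N^2)$ on $\Omega$. Therefore

$$F\ge3+2\sum_i\cos(\ell v_i\cdot x)=\big|1+e^{\mathrm i\ell v_1\cdot x}+e^{-\mathrm i\ell v_2\cdot x}\big|^2\ge0 .$$

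Thus $q\in\mathcal S$.

If $f$ is a form of degree $d+r$, then $\deg(bf)\le1.02d$. Since $\frac32(1.02/0.96)^2<\frac74$, Lemma 1 gives $\langle\psi,f^2\rangle\ge0$ for large $d$. Hence $\langle\psi,p\rangle\ge0$ on $\Sigma_r$.

We now compute $\langle\psi,q\rangle$. The integrand is even. On the upper hemisphere, use geodesic normal coordinates $t/(2k+1)$ at $y$, with $t\in\mathbb R^{N-1}$. As $d\to\infty$, we have $\ell/(2k+1)\to\omega=1.98N/\eta$. Pointwise in $t$,

$$b^4\to B(t)=\Big(\frac{\sin|t|}{|t|}\Big)^{4N},\qquad W_\ell\to W(t)=2\sum_i\cos(\omega v_i\cdot t),\qquad F\to3+W(t).$$

The integrand is dominated by a multiple of $(1+|t|)^{2-4N}$. Hence

$$(2k+1)^{N-1}\langle\psi,q\rangle\to c\int_{\mathbb R^{N-1}}B\,(3+W)\Big(\frac74-W\Big)\,dt .$$

The trigonometric polynomial $(3+W)(\frac74-W)$ has constant term $\frac{21}4-6=-\frac34$. Its other frequencies have length at least $\omega$. By the Riemann–Lebesgue lemma, the limit is negative if $\eta$ is small enough. Fix such an $\eta$. Then $-\langle\psi,q\rangle\asymp1/n$.

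Finally, $F\lesssim1+d\,\delta(x,y)$, so (2) gives $|\psi|+q\lesssim(1+d\,\delta(x,y))^{-N}$. Dividing both $\psi$ and $q$ by $|\langle\psi,q\rangle|^{1/2}$ proves the proposition. □

### 2.3 Many Almost Independent Copies

**Proposition 2** *Let $0\le r\le m/200$. There are $M\asymp n$ forms $q_i\in\mathcal S$ and real functions $\psi_i$, and a constant $C_0$ depending only on $N$, such that for every $i$:*

(i) $\langle\psi_i,p\rangle\ge0$ *for all* $p\in\Sigma_r$;

(ii) $\langle\psi_i,q_i\rangle=-1$ *and* $\sum_{j\ne i}|\langle\psi_i,q_j\rangle|\le\frac14$;

(iii) $\sum_j\langle q_i,q_j\rangle\le C_0$ *and* $\sum_j|\langle\psi_i,\psi_j\rangle|\le C_0$;

(iv) $\int q_i\,d\sigma\le C_0/\sqrt n$, *and* $\sum_j|\psi_j|\le C_0\sqrt n$ *on* $\Omega$.

*Proof* Let $R\ge1$, and let $y_1,\dots,y_M$ be a maximal $R/d$-separated set for $\delta$. Then $M\asymp(d/R)^{N-1}$. For $t\ge1$, a ball of radius $tR/d$ contains $O(t^{N-1})$ of these points. Let $q_i=q_{y_i}$, $\psi_i=\psi_{y_i}$ and $w_i(x)=(1+d\,\delta(x,y_i))^{-N}$.

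We have $\int w_i\,d\sigma\lesssim1/n$ and $\sum_iw_i\lesssim1$, which give (iv). By the triangle inequality, $w_iw_j\lesssim w_i(y_j)(w_i+w_j)$. Hence

$$n\sum_{j\ne i}\int w_iw_j\,d\sigma\lesssim\sum_{j\ne i}w_i(y_j)\lesssim R^{-N}.$$

Also, $n\int w_i^2\,d\sigma\lesssim1$. Taking $R$ to be a large constant gives (ii) and (iii). □

For $I\subset\{1,\dots,M\}$, we write $q_I=\sum_{i\in I}q_i$ and $\psi_I=\sum_{i\in I}\psi_i$.

## 3 Volume and Least Squares

### 3.1 The Volume Ratio

For a cone $\mathcal K\subset\mathcal S$, let $\operatorname{vol}\mathcal K$ be the $(n-1)$-dimensional volume of the section $\{p\in\mathcal K:\int p\,d\sigma=1\}$.

**Theorem 1** *For each $N\ge3$, there are $c,C>0$ such that, for all sufficiently large even $m$ and all integers $0\le r\le m/200$,*

$$e^{-Cn}\le\frac{\operatorname{vol}\Sigma_r}{\operatorname{vol}\mathcal S}\le e^{-cn}.$$

*Proof* For the upper bound, we insert local defects, as in the Peierls argument of statistical mechanics. Let $\mu$ be the measure on $V_m$ with density $\exp(-\sqrt n\int p\,d\sigma)$. Integration over parallel sections shows that the ratio in the theorem equals $\mu(\Sigma_r)/\mu(\mathcal S)$. It also shows that $\sqrt n\int p\,d\sigma$ has mean $n$ under the normalized restriction of $\mu$ to $\Sigma_r$. By Markov's inequality, the set

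$$A=\Big\{p\in\Sigma_r:\int p\,d\sigma\le2\sqrt n\Big\}$$

satisfies $\mu(A)\ge\frac12\mu(\Sigma_r)$.

Let $p\in A$. By (i) and (iv), the numbers $\langle\psi_i,p\rangle$ are nonnegative and have sum at most $2C_0n$. Thus at least $M/2$ of them are at most $B=4C_0n/M\asymp1$. Define

$$A_I=\{p\in A:\langle\psi_i,p\rangle\le B\ \ \forall i\in I\},\qquad A_I'=A_I+4Bq_I\subset\mathcal S .$$

By (i) and (ii), every $p'\in A_I'$ satisfies

$$\langle\psi_i,p'\rangle\le-2B\quad(i\in I),\qquad\langle\psi_i,p'\rangle\ge-B\quad(i\notin I).$$

Hence $p'$ determines $I$, and the sets $A_I'$ are pairwise disjoint. By (iv), $\mu(A_I')\ge\tau^{|I|}\mu(A_I)$, where $\tau=e^{-4BC_0}$. Therefore

$$\mu(\mathcal S)\ge\int_A\ \sum_{I:\,p\in A_I}\tau^{|I|}\,d\mu(p)\ge\tfrac12(1+\tau)^{M/2}\mu(\Sigma_r).$$

Since $M\asymp n$, this proves the upper bound.

For the lower bound, it suffices to take $r=0$. Let $a=N/2$. The Gegenbauer polynomial $C_s^{a}(x\cdot y)$ is the sum of the reproducing kernels of $H_s,H_{s-2},\dots$, so it is the reproducing kernel of $V_s$. Define

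$$(Tp)(x)=\frac1{C_d^a(1)}\int C_d^a(x\cdot y)^2p(y)\,d\sigma(y).$$

Then $T$ is self-adjoint on $V_m$, $T1=1$, and $T\mathcal S\subset\Sigma$. Thus the ratio is at least $|\det T|$. Dougall's formula [1, Sect. 6.8] states that $(C_d^a)^2=\sum_{j=0}^d\beta_jC_{2d-2j}^a$, where

$$\beta_j=\frac{2d+a-2j}{2d+a-j}\cdot\frac{(a)_j}{j!}\left(\frac{(a)_{d-j}}{(d-j)!}\right)^2\frac{(2a)_{2d-j}}{(a)_{2d-j}}\cdot\frac{(2d-2j)!}{(2a)_{2d-2j}}>0$$

and $(a)_j$ is the rising factorial. For $j\le d/2$, we have $\beta_j\asymp(j+1)^{a-1}d^{a-1}$. Also, $C_d^a(1)\asymp d^{2a-1}$. The eigenvalue of $T$ on $H_{2d-2k}$ is therefore

$$\frac{\beta_0+\cdots+\beta_k}{C_d^a(1)}\gtrsim\Big(\frac{k+1}{d+1}\Big)^a,\qquad0\le k\le d.$$

Its multiplicity is $O(d^{N-2})$. Hence

$$\log\det T\ge-Cd^{N-2}\sum_{k=0}^d\Big(1+\log\frac{d+1}{k+1}\Big)\ge-C'n .$$

This completes the proof. □

### 3.2 The Least Squares Problem

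Let $G$ be a standard Gaussian vector in $(V_m,\|\cdot\|)$, so that $\mathbb E\|G\|^2=n$. The noise level can be normalized in this way because the constraints are cones.

**Theorem 2** *For each $N\ge3$ and $A\ge0$, there is $c=c(N,A)>0$ with the following property. Let $m$ be even and sufficiently large in terms of $N$ and $A$, and let $0\le r\le m/200$. Let $\bar p=p_0+G$, where $p_0\in V_m$ is fixed and $\|p_0\|\le A\sqrt n$. Let $p_{\mathcal S}$ and $p_\Sigma$ be the nearest points to $\bar p$ in $\mathcal S$ and in $\Sigma_r$. Then, with probability at least $1-e^{-cn}$,*

$$\|p_\Sigma-\bar p\|^2-\|p_{\mathcal S}-\bar p\|^2\ge c\|\bar p\|^2\qquad\text{and}\qquad\|p_\Sigma-p_{\mathcal S}\|\ge c\|\bar p\|.$$

*Proof* In this proof, constants may depend on $A$. Let $E$ be the span of $V_m$ and the $\psi_i$ in $L^2(\sigma)$. Then $\dim E\asymp n$. For $g\in E$, let

$$D(g)=\operatorname{dist}(g,\Sigma_r)^2-\operatorname{dist}(g,\mathcal S)^2 .$$

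This depends only on the projection of $g$ onto $V_m$. Thus $D(\bar p)$ has the same law as $D(g)$, where $g$ is $p_0$ plus a standard Gaussian vector in $E$.

Write $P_{\mathcal K}$ for the projection onto a closed convex cone $\mathcal K$. Then $\nabla D=2(P_{\mathcal S}-P_{\Sigma_r})$. Since $P_{\Sigma_r}g\in\mathcal S$, we also have $D(g)\ge\|P_{\mathcal S}g-P_{\Sigma_r}g\|^2$. Hence $\sqrt D$ is $1$-Lipschitz.

Let $I$ contain each index independently with probability $\epsilon$, independently of $g$. For $t>0$, let $g_I=g-2C_0t\psi_I$. We will show that $D(g_I)$ is large on average, and that the law of $g_I$ is close to the law of $g$.

We have $D=\Phi_{\mathcal S}-\Phi_{\Sigma_r}$, where $\Phi_{\mathcal K}(g)=\max_{p\in\mathcal K}(2\langle g,p\rangle-\|p\|^2)$. By (i), $\Phi_{\Sigma_r}(g_I)\le\Phi_{\Sigma_r}(g)$. Let $s=P_{\Sigma_r}g$, and use the point $s+tq_I\in\mathcal S$ to bound $\Phi_{\mathcal S}(g_I)$ from below. By (ii) and (iii), $\langle\psi_I,q_I\rangle\le-\frac34|I|$ and $\|q_I\|^2\le C_0|I|$. We obtain

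$$D(g_I)\ge2t\langle g-s,q_I\rangle-4C_0t\langle\psi_I,s\rangle+2C_0t^2|I| .$$

Here $\|s\|$ and $\|g-s\|$ are at most $\|g\|$, and $\mathbb E\|g\|\lesssim\sqrt M$. By (iii), $\|\mathbb Eq_I\|$ and $\|\mathbb E\psi_I\|$ are $O(\epsilon\sqrt M)$. Thus $\mathbb ED(g_I)\ge\epsilon M(2C_0t^2-Ct)$. Fix $t$, independently of $\epsilon$, such that

$$\mathbb ED(g_I)\ge\epsilon M.\tag{3}$$

Let $\gamma$ and $\gamma'$ be the laws of $g$ and $g_I$, and let $I'$ be an independent copy of $I$. Let $a_{ij}=4C_0^2t^2|\langle\psi_i,\psi_j\rangle|$. By (iii), this symmetric matrix has row sums at most a constant $C_1$. The usual second moment formula for a Gaussian mixture gives

$$\int\Big(\frac{d\gamma'}{d\gamma}\Big)^2d\gamma=\mathbb E\exp\big(4C_0^2t^2\langle\psi_I,\psi_{I'}\rangle\big)\le\mathbb E\prod_i\big(1+\epsilon(e^{\rho_i}-1)\big),$$

where $\rho_i=\sum_{j\in I'}a_{ij}\le C_1$ and $\sum_i\rho_i\le C_1|I'|$. The right side is at most

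$$\mathbb E\exp(\epsilon C_1e^{C_1}|I'|)\le\exp(C_2\epsilon^2M).$$

By Jensen's inequality, the relative entropy of $\gamma'$ with respect to $\gamma$ is at most $C_2\epsilon^2M$. Talagrand's inequality [19] states that $\gamma$ and $\gamma'$ have a coupling whose mean squared distance is at most twice this entropy. By (3) and the Lipschitz property,

$$\sqrt{\mathbb ED(g)}\ge\sqrt{\epsilon M}-\epsilon\sqrt{2C_2M}.$$

For a small constant $\epsilon$, this gives $\mathbb ED(g)\gtrsim n$.

A $1$-Lipschitz function of a standard Gaussian vector has variance at most $1$. Each of its tails at distance $u$ from its mean has probability at most $e^{-u^2/2}$ [11]. Hence, with probability at least $1-e^{-cn}$, we have $D(\bar p)\gtrsim n$ and $\|\bar p\|\le(A+2)\sqrt n$. This gives the first conclusion. The second follows from $D(\bar p)\le2\|\bar p\|\,\|p_\Sigma-p_{\mathcal S}\|$. □

**Remark** Some restriction on $p_0$ is needed. If $p_0$ is a sufficiently large multiple of $|x|^m$, then both constraints are inactive with high probability.

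## 4 Error Bounds for the Smallest Z-Eigenvalue

The smallest and largest Z-eigenvalues $\lambda_{\min}(p)$ and $\lambda_{\max}(p)$ are the minimum and maximum of $p$ on $\Omega$. In the terminology of [13], $\lambda_{\min}$ is a defining function of $\mathcal S$. The corresponding defining function of $\Sigma$ is

$$\lambda_{\rm sos}(p)=\max\{t:p-t|x|^m\in\Sigma\}\le\lambda_{\min}(p).$$

Its worst-case relative error is

$$\kappa(N,m)=\sup\frac{\lambda_{\min}(p)-\lambda_{\rm sos}(p)}{\lambda_{\max}(p)-\lambda_{\min}(p)},$$

where $p\in V_m$ ranges over the forms which are not constant on $\Omega$.

**Theorem 3** *For each $N\ge3$, there are $c,C>0$ such that, for all sufficiently large even $m$,*

$$c\,\frac{m^{(N-2)/4}}{\sqrt{\log m}}\le\kappa(N,m)\le C\,m^{(N-2)/4}.$$

Call a linear functional $L$ on $V_m$ *admissible* if $L\ge0$ on $\Sigma$ and $L(|x|^m)=1$. Since $|x|^m$ is an interior point of $\Sigma$, conic duality shows that $\lambda_{\rm sos}(p)$ is the minimum of $L(p)$ over admissible $L$. We prove the two bounds in this dual form.

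### 4.1 Isotropic Vectors

Let $\mathcal U$ be the set of $u\in\mathbb C^N$ such that $\operatorname{Re}u$ and $\operatorname{Im}u$ are orthonormal. Let $du$ be its $SO(N)$-invariant probability measure. This measure is also invariant under $u\mapsto e^{\mathrm it}u$.

Write $z_u(x)=u\cdot x$, where the product is bilinear. Then $z_u^\ell\in H_\ell$. On $\Omega$, the function $1-|z_u|^2$ is a sum of squares of linear forms, and $|z_u|^2$ has the Beta$(1,\alpha)$ distribution. Hence, for fixed $k$,

$$\int|z_u|^{2\ell}(1-|z_u|^2)^{k}\,d\sigma=\alpha\,\mathrm B(\ell+1,\alpha+k)\asymp(\ell+1)^{-\alpha-k}.\tag{4}$$

Let $\nu_\ell=\|z_u^\ell\|^2$ and $\gamma_\ell=h_\ell/\nu_\ell\asymp(\ell+1)^{3\alpha}$. The dimension $h_\ell$ is a polynomial in $\ell$, and $\nu_\ell$ is a ratio of Gamma functions. Thus $\gamma_\ell$ extends to a smooth function of $\ell\ge1$ whose $j$th derivative is $O(\ell^{3\alpha-j})$ for each fixed $j$.

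If $G_u$ is a fixed polynomial evaluated at $(z_u,\bar z_u)$, then Schur's orthogonality relations give

$$\int|\langle f,G_u\rangle|^2du=\sum_\ell\frac{\|\Pi_\ell f\|^2\,\|\Pi_\ell G_u\|^2}{h_\ell}.\tag{5}$$

The right side does not depend on $u$. Taking $G_u=z_u^\ell$ and polarizing, we get

$$\Pi_\ell f=\gamma_\ell\int\langle f,z_u^\ell\rangle\,z_u^\ell\,du.\tag{6}$$

Finally, for a complex form $f$ of degree $\ell$,

$$\langle f,z_u^\ell\rangle=\nu_\ell\,f(\bar u/2).\tag{7}$$

To see this, expand $f$ in $z_u$, $\bar z_u$ and the remaining orthonormal coordinates. Only the monomial $z_u^\ell$ has frequency $\ell$ under rotations of the plane of $u$, and its coefficient is $f(\bar u/2)$.

### 4.2 The Lower Bound

The complex lines spanned by the vectors of $\mathcal U$ form a smooth projective quadric of real dimension $4\alpha$. Give it the metric $(1-|u\cdot\bar v/2|^2)^{1/2}$. Since $u\cdot u=0$, there is a ball of constant radius in which $|u\cdot v/2|\le\frac12$ for all $u,v$.

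Let $U$ consist of representatives of a maximal $R/\sqrt d$-separated subset of this ball. At distance $t$, we have $|u\cdot\bar v/2|^d\le e^{-dt^2/2}$. Thus, for a large constant $R$,

$$|U|\asymp d^{2\alpha},\qquad\sum_{v\in U\setminus\{u\}}|u\cdot\bar v/2|^d\le\tfrac14\quad(u\in U).$$

By (7), the Gram matrix of the functions $z_u^d$, $u\in U$, has norm at most $\frac54\nu_d$. Hence

$$\sum_{u\in U}|\langle f,z_u^d\rangle|^2\le\tfrac54\nu_d\|f\|^2\qquad\forall f\in L^2(\sigma).\tag{8}$$

For signs $\epsilon_u=\pm1$, define a functional and a real form by

$$L(q)=\int q\,d\sigma-\tfrac45\nu_d\sum_{u\in U}\epsilon_u\operatorname{Re}q(\bar u/2),\qquad p=\sum_{u\in U}\epsilon_u(z_u^m+\bar z_u^m).$$

By (7) and (8), $L(f^2)\ge0$ for $f\in V_d$. Also, $L(|x|^m)=1$, since $\bar u\cdot\bar u=0$. Thus $L$ is admissible. We have $\int p\,d\sigma=0$ and

$$\epsilon_u\operatorname{Re}p(\bar u/2)\ge1-\tfrac14-|U|2^{-m}\ge\tfrac12 .$$

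Therefore $\lambda_{\rm sos}(p)\le L(p)\le-cd^{\alpha}$ for every choice of signs.

Now apply (8) to the reproducing kernel of $H_d$ at $x$, whose squared norm is $h_d$. This gives

$$\sum_{u\in U}|z_u(x)|^{2m}\le\sum_{u\in U}|z_u(x)|^{2d}\le\tfrac54\nu_dh_d\lesssim d^\alpha .$$

Choose the signs independently and uniformly. By Hoeffding's inequality, some choice satisfies $|p|\lesssim d^{\alpha/2}\sqrt{\log d}$ on a $1/(2m)$-net of $\Omega$ with $O(m^{N-1})$ points. By Bernstein's inequality, the same bound holds on $\Omega$, up to a factor $2$. Thus $\kappa(N,m)\gtrsim d^{\alpha/2}/\sqrt{\log d}$, which is the lower bound in Theorem 3.

### 4.3 Harmonics Away from the Top Degree

Fix an admissible $L$, and $p\in V_m$ with $\|p\|_\infty\le1$. We will prove that

$$|L(p)|\lesssim d^{\alpha/2}.\tag{9}$$

Extend $L$ to all complex polynomials of degree at most $2d$ on $\Omega$, by complex linearity and by letting it vanish on odd polynomials. Then $L(|f|^2)\ge0$ whenever $\deg f\le d$. Indeed, a real $f$ is $f_0+f_1$ with $f_0\in V_d$ and $f_1\in V_{d-1}$, and $L(f^2)=L(f_0^2)+\sum_iL((x_if_1)^2)$. Consequently,

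$$|L(fg)|\le\tfrac12L(|f|^2)+\tfrac12L(|g|^2)\quad(\deg f,\deg g\le d),\qquad L(|z_uf|^2)\le L(|f|^2)\quad(\deg f<d).\tag{10}$$

In particular, $|L(z_u^\ell)|\le1$ for $0\le\ell\le2d$.

**Lemma 2** *There are a constant $\epsilon_0\in(0,1)$, depending only on $N$, and a positive measure $\mu$ on $\Omega$ of mass at most $2$, such that $|L(w)|\le\int|w|\,d\mu$ for every real polynomial $w$ of degree at most $\epsilon_0d$.*

*Proof* Let $k=\lfloor d/(2N)\rfloor$. Let $J$ be the integral operator with kernel $b_{k,y}(x)^2$, normalized so that $J1=1$. It preserves each $H_\ell$. Since $L(b_{k,y}^2)\ge0$, we have $|L(Jg)|\le\|g\|_\infty$.

Let $w$ be even, of degree at most $\epsilon_0d$. By Bernstein's inequality, $|w(x)-w(y)|\lesssim\epsilon_0d\,\delta(x,y)\|w\|_\infty$. By (2), $\|Jw-w\|_\infty\le\frac12\|w\|_\infty$ if $\epsilon_0$ is small. A Neumann series then gives $w=Jg$ with $\|g\|_\infty\le2\|w\|_\infty$. Hence $|L(w)|\le2\|w\|_\infty$.

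The same bound holds without the parity assumption, since $L$ vanishes on odd polynomials. The Hahn–Banach and Riesz representation theorems now give the conclusion. □

Fix a smooth function $\chi$ which equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. For $\sqrt d\le K\le d/2$, let

$$p^{(K)}=\sum_\ell\chi\Big(\frac{2d-\ell}{K}\Big)\Pi_\ell p .$$

Let $B(y,t)$ denote the cap with center $y$ and geodesic radius $t$.

**Lemma 3** *For every $y\in\Omega$, we have $\int_{B(y,2/K)}(p^{(K)})^2d\sigma\lesssim K^{1-N}$.*

*Proof* The operator $\Lambda=\sqrt{-\Delta+\alpha^2}$ acts on $H_\ell$ by $\ell+\alpha$. The function $\lambda\mapsto\chi((2d+\alpha-\lambda)/K)$ is supported in $\lambda>0$. Fourier inversion for its even extension gives

$$p^{(K)}=\int_{\mathbb R}\phi(t)\cos(t\Lambda)p\,dt,\qquad|\phi(t)|\lesssim K(1+K|t|)^{-N-1}.$$

The operator $\cos(t\Lambda)$ is an $L^2$ contraction. By finite propagation speed (see, e.g., [6]), its kernel is supported at distances at most $|t|$. Thus the $L^2$ norm of $\cos(t\Lambda)p$ on $B(y,2/K)$ is at most

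$$\sigma\big(B(y,2/K+|t|)\big)^{1/2}\lesssim(1/K+|t|)^{(N-1)/2}.$$

Integration in $t$ proves the lemma. □

**Proposition 3** *Let $\sqrt d\le K\le d/2$. Suppose that $q\in V_m$ has harmonic degrees in $[2d-8K,\,2d-K]$, and that $\int_{B(y,1/K)}q^2d\sigma\lesssim K^{1-N}$ for all $y$. Then $|L(q)|\lesssim(d/K)^\alpha$.*

*Proof* Let $k=\lfloor K/(8N)\rfloor$, $b_y=b_{k,y}$ and $d'=d-2Nk$. The functional $L_y(f)=L(b_y^2f)$ is nonnegative on squares of real polynomials of degree at most $d'$. So it satisfies (10) with $d'$ in place of $d$. For $j\le d'$, this gives

$$|L_y(z_u^{2j})|\le L_y(|z_u|^{2j})\le L_y(1).$$

Since $\int|z_u(x)|^{2j}du=\nu_j$ for every $x\in\Omega$, we obtain $\int|L_y(z_u^{2j})|^2du\le\nu_jL_y(1)^2$. By (5), (6) and the Cauchy–Schwarz inequality,

$$|L_y(Y)|\le\sqrt{\gamma_{2j}\nu_j}\;\|Y\|\,L_y(1)\lesssim d^\alpha\|Y\|\,L_y(1)\qquad\forall Y\in H_{2j}.$$

The even polynomial $b_y^2q$ has degree at most $2d-K+4Nk\le2d'$, and has $O(K)$ nonzero harmonic components. Covering $\Omega$ by caps of radius $1/K$ with bounded overlap, and using (2), we get $\|b_y^2q\|^2\lesssim K^{1-N}$. Hence

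$$|L(b_y^4q)|=|L_y(b_y^2q)|\lesssim d^\alpha K^{1/2}K^{(1-N)/2}L(b_y^2)=(d/K)^\alpha L(b_y^2).$$

Now integrate over $y$. The functions $\int b_y^4\,d\sigma(y)$ and $\int b_y^2\,d\sigma(y)$ are constant on $\Omega$, and comparable by (2). The conclusion follows. □

### 4.4 Harmonics Near the Top Degree

In this subsection, $K=\sqrt d$ and $\rho=1-1/K$. By (6), we have $p^{(K)}=\int F_u(z_u)\,du$, where

$$F_u(z)=\sum_\ell\chi\Big(\frac{2d-\ell}K\Big)\gamma_\ell\langle p,z_u^\ell\rangle z^\ell .$$

The terms with $\ell>2d$ vanish, but it is useful to keep them in the sum. Define

$$\beta_\ell=\chi\Big(\frac{2d-\ell}K\Big)\gamma_\ell\,\rho^{\ell-2d},\qquad\varphi(z)=\sum_\ell\beta_\ell z^\ell,\qquad a(u)=\langle p,\varphi(z_u)\rangle .$$

Then

$$\rho^{-2d}F_u(\rho/w)=a(wu)\qquad\text{for }|w|=1.\tag{11}$$

**Lemma 4** *For every $y\in\Omega$,*

$$\int_{\operatorname{Re}u\in B(y,1/(4K))}|a(u)|^2du\lesssim d^{3\alpha}K^{1-N}.$$

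*Proof* Let $\omega_y(x)=1+\frac d2|x-y|^2$ and $G_u=\omega_{\operatorname{Re}u}^N\,\varphi(z_u)$. Write $z=z_u$. On $\Omega$, we have $\omega_{\operatorname{Re}u}=1+d(1-\operatorname{Re}z)$, and therefore

$$z\,\omega_{\operatorname{Re}u}=z+\tfrac d2(1-|z|^2)-\tfrac d2(1-z)^2 .$$

For $j\le2N$, the $j$th differences of the sequence $\beta_\ell$ are $O(d^{3\alpha}K^{-j})$. Thus, for $i\le N$, the coefficients of $d^i(1-z)^{2i}\varphi(z)$ are $O(d^{3\alpha})$. Expanding $G_u=(z\,\omega_{\operatorname{Re}u})^Nz^{-N}\varphi(z)$, we get

$$G_u=\sum_{k=0}^N\ \sum_{|j-2d|\le2K+N}g_{jk}\,z^j\big(d(1-|z|^2)\big)^k,\qquad|g_{jk}|\lesssim d^{3\alpha}.$$

The function $z^j(d(1-|z|^2))^k$ has norm $O(d^{-\alpha/2})$ by (4). It has degree $j+2k$ and rotation frequency $j$, so its harmonic degrees lie in $[j,j+2k]$. Hence $\|\Pi_\ell G_u\|\lesssim d^{5\alpha/2}$, and $\Pi_\ell G_u=0$ unless $\ell\asymp d$. By (5),

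$$\int|\langle f,G_u\rangle|^2du\lesssim d^{3\alpha}\|f\|^2.\tag{12}$$

Summing over components, we see that (12) also holds for vector-valued $f$, with the same constant.

Now let $v=\operatorname{Re}u\in B(y,1/(4K))$. Then $\omega_v(x)/\omega_y(x)=1-\xi(v)\cdot\zeta(x)$, where

$$\xi(v)=\Big(K(v-y),\,-\tfrac d2|v-y|^2\Big),\qquad\zeta(x)=\frac{(K(x-y),\,1)}{\omega_y(x)} .$$

We have $|\xi|\le\frac12$ and $|\zeta|\le1$. The binomial series gives

$$a(u)=\langle p\,\omega_v^{-N},G_u\rangle=\sum_{j\ge0}\binom{N+j-1}{j}\,\xi(v)^{\otimes j}\cdot\big\langle p\,\omega_y^{-N}\zeta^{\otimes j},G_u\big\rangle .$$

By (12) and the triangle inequality, the $L^2(du)$ norm of $a$ on the set in question is at most a constant times

$$\sum_{j\ge0}\binom{N+j-1}{j}2^{-j}d^{3\alpha/2}\|\omega_y^{-N}\|\lesssim d^{3\alpha/2}K^{(1-N)/2}.$$

This proves the lemma. □

**Proposition 4** *For $K=\sqrt d$, we have $|L(p^{(K)})|\lesssim d^{\alpha/2}$.*

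*Proof* Fix $u$. Write $F_u(z)=z^{2d}\Phi(\rho/z)$, where $\Phi$ is a polynomial of degree at most $2K$. By (11), $|\Phi(w)|=|a(wu)|\le d^{C}$ on the unit circle. We may assume that $\Phi\ne0$.

By inner–outer factorization [8], $\Phi=A_1A_2$, where $A_1,A_2$ are bounded analytic functions on the unit disc, with $|A_1|^2=|A_2|^2=|\Phi|$ almost everywhere on the circle. Their Taylor coefficients are at most $d^C$ in modulus.

Let $s=\lfloor\epsilon_0d/4\rfloor$, so that $s\ge2K$. Let $\tilde A_i$ be the Taylor polynomial of $A_i$ of degree $s$, and let

$$f_i(z)=z^{2s}\tilde A_i(\rho/z).$$

This polynomial has degree at most $2s$ and is divisible by $z^s$. The difference $F_u-(z^{d-2s}f_1)(z^{d-2s}f_2)$ is a combination of the terms $\rho^jz^{2d-j}$ with $s<j\le2s$, with coefficients bounded by a power of $d$. Since $\rho^s\le e^{-c\sqrt d}$, it contributes $O(1)$ to $L(F_u(z_u))$. By (10) and Lemma 2,

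$$|L(F_u(z_u))|\lesssim1+\sum_{i=1}^2L\big(|f_i(z_u)|^2\big)\le1+\sum_{i=1}^2\int|f_i(z_u(x))|^2d\mu(x).\tag{13}$$

We next bound $f_i$ at a point $z=|z|e^{\mathrm i\theta}$ of the closed unit disc. If $|z|\le1-1/(2K)$, then $|f_i(z)|\le d^C|z|^s\lesssim1$.

Otherwise, $w=\rho/z$ satisfies $1/(2K)\le1-|w|\le1/K$. Hence $|A_i(w)-\tilde A_i(w)|\lesssim1$. The Poisson probability measure $P_w$ has density $O(K(1+K|t+\theta|)^{-2})$ at $e^{\mathrm it}$, where the angle $t+\theta$ is taken in $[-\pi,\pi]$. In particular, $\int\log(1+K|t+\theta|)\,dP_w\lesssim1$. Subharmonicity and Jensen's inequality now give

$$|A_i(w)|^2\le\exp\int\log|\Phi|\,dP_w\lesssim\exp\int\log\frac{|\Phi(e^{\mathrm it})|}{(1+K|t+\theta|)^N}\,dP_w\lesssim K\int\frac{|a(e^{\mathrm it}u)|}{(1+K|t+\theta|)^N}\,dt .$$

Take $z=z_u(x)$. Then

$$|x-\operatorname{Re}(e^{\mathrm it}u)|^2=2-2|z|\cos(t+\theta)\le2(1-|z|)+|t+\theta|^2 .$$

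Also, $|z|^{4s}\lesssim(1+K\sqrt{1-|z|})^{-N}$, because $s\asymp K^2$. In both cases, therefore,

$$|f_i(z_u(x))|^2\lesssim1+K\int_{-\pi}^{\pi}\frac{|a(e^{\mathrm it}u)|}{(1+K|x-\operatorname{Re}(e^{\mathrm it}u)|)^N}\,dt .$$

The right side does not involve the chosen factorization. Insert this bound in (13) and integrate over $u$. By the invariance of $du$,

$$|L(p^{(K)})|\lesssim1+K\sup_{x\in\Omega}\int\frac{|a(u)|}{(1+K|x-\operatorname{Re}u|)^N}\,du .$$

Cover $\Omega$ by caps of radius $1/(4K)$ with bounded overlap. By Lemma 4 and the Cauchy–Schwarz inequality, the integral of $|a(u)|$ over those $u$ with $\operatorname{Re}u$ in one cap is $O(d^{3\alpha/2}K^{1-N})$. The maxima of the weight $(1+K|x-\cdot|)^{-N}$ on the caps have bounded sum, since $\dim\Omega=N-1$. Hence

$$|L(p^{(K)})|\lesssim1+d^{3\alpha/2}K^{2-N}\lesssim d^{\alpha/2}.$$

This proves the proposition. □

### 4.5 The Upper Bound

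Let $K_j=2^j\sqrt d$, and let $J$ be the largest index with $K_J\le d/2$. Then

$$p=p^{(K_0)}+\sum_{j=0}^{J-1}\big(p^{(K_{j+1})}-p^{(K_j)}\big)+\big(p-p^{(K_J)}\big).$$

Proposition 4 applies to the first term. The $j$th term of the sum has harmonic degrees in $[2d-4K_j,\,2d-K_j]$. The last term has harmonic degrees in $[0,\,2d-K_J]$, and $8K_J>2d$. By Lemma 3 and $\|p\|_\infty\le1$, Proposition 3 applies to these terms with $K=K_j$ and $K=K_J$, respectively. Thus

$$|L(p)|\lesssim d^{\alpha/2}+\sum_{j=0}^J(d/K_j)^\alpha\lesssim d^{\alpha/2}.$$

This is (9). For any $q\in V_m$, apply it to a multiple of $q-\lambda_{\min}(q)|x|^m$ and minimize over admissible $L$. We obtain

$$\lambda_{\min}(q)-\lambda_{\rm sos}(q)\lesssim d^{\alpha/2}\big(\lambda_{\max}(q)-\lambda_{\min}(q)\big).$$

Since $\alpha/2=(N-2)/4$, Theorem 3 is proved. □

**Remark** The factor $\sqrt{\log m}$ between the two bounds comes only from the random choice of signs in Sect. 4.2. We have not been able to remove it. The constants in Theorems 1–3 have not been optimized, and the theorems make no numerical claim for a given small order.

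## References

[1] Andrews, G.E., Askey, R., Roy, R.: Special Functions. Cambridge University Press, Cambridge (1999)

[2] Barmpoutis, A., Ho, J., Vemuri, B.C.: Approximating symmetric positive semidefinite tensors of even order. SIAM J. Imaging Sci. **5**, 434–464 (2012)

[3] Blekherman, G.: There are significantly more nonnegative polynomials than sums of squares. Isr. J. Math. **153**, 355–380 (2006)

[4] Blomenhofer, A.T., Gribling, S., Henrion, D., Korda, M., Kumar, P., Magron, V., Slot, L., Vargas, L.F., Vera, J.: Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638 (2026)

[5] Brevig, O.F., Perfekt, K.-M.: The Nehari problem for the Paley–Wiener space of a disc. J. Geom. Anal. **33**, 16 (2023)

[6] Cheeger, J., Gromov, M., Taylor, M.: Finite propagation speed, kernel estimates for functions of the Laplace operator, and the geometry of complete Riemannian manifolds. J. Differ. Geom. **17**, 15–53 (1982)

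[7] Dai, F., Xu, Y.: Approximation Theory and Harmonic Analysis on Spheres and Balls. Springer, New York (2013)

[8] Duren, P.L.: Theory of $H^p$ Spaces. Academic Press, New York (1970)

[9] Fang, K., Fawzi, H.: The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Math. Program. **190**, 331–360 (2021)

[10] Hilbert, D.: Über die Darstellung definiter Formen als Summe von Formenquadraten. Math. Ann. **32**, 342–350 (1888)

[11] Ledoux, M.: The Concentration of Measure Phenomenon. American Mathematical Society, Providence (2001)

[12] Nie, J.: Sum of squares methods for minimizing polynomial forms over spheres and hypersurfaces. Front. Math. China **7**, 321–346 (2012)

[13] Qi, L., Xu, Y., Yuan, Y.-X., Zhang, X.: A cone constrained convex program: structure and algorithms. J. Oper. Res. Soc. China **1**, 37–53 (2013)

[14] Qi, L., Yu, G., Wu, E.X.: Higher order positive semi-definite diffusion tensor imaging. SIAM J. Imaging Sci. **3**, 416–433 (2010)

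[15] Reznick, B.: Uniform denominators in Hilbert's seventeenth problem. Math. Z. **220**, 75–97 (1995)

[16] Rochberg, R.: Toeplitz and Hankel operators on the Paley–Wiener space. Integral Equ. Oper. Theory **10**, 187–235 (1987)

[17] Rudin, W.: The extension problem for positive-definite functions. Ill. J. Math. **7**, 532–539 (1963)

[18] Scheiderer, C.: Spectrahedral shadows. SIAM J. Appl. Algebra Geom. **2**, 26–44 (2018)

[19] Talagrand, M.: Transportation cost for Gaussian and other product measures. Geom. Funct. Anal. **6**, 587–600 (1996)
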